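# Gaussian Process Regression by Gossip in Large Sensor Networks with Hidden Hubs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies how accurately a large sensor network can estimate a Gaussian process when a measurement may be counted more than once. In each of $T$ rounds, each of $n\ge 2^{7T}$ agents takes a measurement, broadcasts $b$ bits, and hears one agent. The sender is uniformly random, except that with a fixed probability $\eta\in(0,1/2]$ it is one of $H$ hubs, where $4\le H\le 2^T$. The hubs and their uniformly random popularity vector are hidden and are redrawn in every round. We first show that, for every continuous covariance function with constant variance, every protocol has mean square error at least a constant times $H^{-1}(bT/\eta)^{-O(T/\log H)}$. We then present a protocol that merges summaries only while they are too rare to reach a hub. For the radial basis kernel and messages of sufficiently large polynomial length in $T$, the optimal error with $\log H=T^a$, $0<a<1$, is $\exp(-T^{\max(a,1-a)+o(1)})$. Consensus averaging attains this rate for $a\ge 1/2$, and the new protocol attains it for $a\le 1/2$. Thus an arbitrarily small constant rate of hub contacts can slow the best possible convergence from exponential in $T$ to $\exp(-T^{1/2+o(1)})$.**

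## I. Introduction

Gaussian process regression [1] is a standard tool for mapping a field with mobile sensors. Agents that cannot exchange all their data must decide what to send. Oh, Xu, and Choi [2] argued for a small subset of raw measurements, partly because raw measurements are easy to share. The alternative is to send processed summaries, as consensus and gossip algorithms do [3], [4]. A summary can represent exponentially many measurements. However, its receiver cannot easily tell which of them it has already counted.

Many fusion rules address this double counting, including covariance intersection [5] and duplicate-insensitive synopses [6], [7]. It is also known that particular rules fail. Repeated averaging is inaccurate when a few agents are prominent [8], and exchanging posterior beliefs loses information when neighbors have common sources [9]. These results leave open whether a better rule would succeed.

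Existing lower bounds for general protocols concern other obstacles. The bounds of [10], [11] apply to approximating a specified sum or count in the worst case, whereas estimation only needs some well-spread average. The bounds of [12]–[14] come from communication constraints in a known architecture, and the limit in [15] comes from distances between agents. Bounded messages also limit reconstruction on trees [16], where nothing is counted twice.

In this paper, we consider random gossip in which a small fraction of receptions come from temporary hubs, such as agents that happen to be in favorable radio positions. Every agent senses in every round and hears only one message per round. The network is random and stationary, and there is no adversary.

We first prove a lower bound for all protocols, including nonlinear protocols with unlimited memory and adaptive motion. For messages of polynomial length, it shows that the error floor $1/H$ of consensus averaging cannot be improved beyond $H^{-1-o(1)}$ once $\log H\gg\sqrt{T\log T}$. We then show that, for the radial basis kernel, this floor can be broken by a wide margin when $\log H\ll\sqrt T$. With the least favorable $H$, exponential convergence requires exponentially long messages.

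The results assume one-way links, the hub model of Section II, and a large population, $n\ge2^{7T}$. Our upper and lower bounds on the error exponent can differ by logarithmic factors in $T$.

## II. A Lower Bound for All Fusion Protocols

### A. Gaussian Processes and the Network Model

Let $z$ be a measurable zero-mean Gaussian process on a compact set $\mathcal D\subset\mathbb R^d$. Its covariance function $\mathcal K$ is continuous and satisfies $\mathcal K(X,X)=\sigma_f^2>0$. An example is the radial basis kernel

$$\mathcal K(X,X')=\sigma_f^2\exp\left(-\frac{\|X-X'\|^2}{2\sigma_l^2}\right).\tag{1}$$

A measurement at $X$ is $y=z(X)+\sigma_w w$, where $\sigma_w>0$ and the variables $w$ are independent standard normals.

There are $n$ agents. Each has a unique identifier, a private random string, and unlimited memory, and all share a random seed $R$. Round $t=1,\dots,T$ consists of the following steps.

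1. Each agent chooses a location, takes a measurement there, and broadcasts a message of $b\ge1$ bits.
2. A list of $H$ *hubs* is drawn uniformly from the agents, with replacement. A popularity vector $p_t$ is drawn uniformly from the probability simplex in $\mathbb R^H$.
3. Each agent independently hears one message. With probability $\eta p_{t,i}$ it is that of hub $i$. With probability $1-\eta$ it is that of a uniformly random agent.

The network draws are independent across rounds and independent of the field, the noise, and the seeds. A receiver sees only the $b$ bits, which may include identifiers. No agent is told the hubs, their popularity, or its own audience.

A *protocol* specifies each location and message as an arbitrary measurable function of what the agent knows. It may depend on all model parameters. After round $T$, a fixed agent, the *observer*, outputs an estimate $\hat z$. We write

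$$\mathrm{MSE}(X_*)=\mathbb E\big(\hat z(X_*)-z(X_*)\big)^2 .$$

Throughout, we assume

$$0<\eta\le\tfrac12,\qquad 4\le H\le 2^T,\qquad n\ge 2^{7T},\qquad T\ge T_0,\tag{2}$$

where $T_0$ depends only on $\mathcal K$, $\mathcal D$, and $\sigma_w$. Logarithms are natural unless a base is shown. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. In this section, $C$ denotes an absolute constant that may change from line to line.

### B. The Lower Bound

*Theorem 1:* Assume (2). For every protocol and every $X_*\in\mathcal D$,

$$\mathrm{MSE}(X_*)\ \ge\ \frac{\min(\sigma_f^2,\sigma_w^2)}{H}\left(\frac{bT}{\eta}\right)^{-CT/\log H}.\tag{3}$$

*Corollary 1:* Assume (2), let $\log(bT)\le T/4$, and take $H=\lceil\exp\sqrt{T\log(bT)}\,\rceil$. Then every protocol satisfies

$$\mathrm{MSE}(X_*)\ge\min(\sigma_f^2,\sigma_w^2)\exp\left(-C_\eta\sqrt{T\log(bT)}\right),$$

where $C_\eta$ depends only on $\eta$.

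The idea is that a small shift of the field can be offset by a small change in the popularity of the hubs. This change has Fisher information of order $H/\eta^2$. What remains of the shift has opposite signs on hubs and on other senders. For about $\log H$ rounds the agents can hardly tell the two kinds of sender apart, so the remainder grows only by a polynomial factor in $b$ and $T$. We then offset the remainder in the same way, and repeat.

We formalize this argument with the van Trees method [17]. The proof also uses a paired ghost sample, as in [18], and an entropy estimate in the spirit of [19].

### C. The Unfolded Network

A *record of round $t$*, for $1\le t\le T+1$, describes one agent up to its broadcast in round $t$. It contains a uniformly random identifier, a private random string, noise variables for rounds $1,\dots,\min(t,T)$, and one *reception* for each round $s<t$. The receptions are generated independently as follows.

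- With probability $\eta$, the reception is a *hub reception*, consisting of an index drawn from $p_s$.
- Otherwise it is *fresh*, consisting of a new record of round $s$. This record is said to be *directly nested* in the first.

The *roots* are $H$ records for each round $t\le T$, representing its hubs, and one record of round $T+1$, which carries the observer's identifier. They are independent given $p_1,\dots,p_T$. The *unfolded network* consists of the roots and all records nested in them.

Running the protocol assigns a message $M(\omega)$ to each record $\omega$. For the observer, we let $M(\omega)$ stand for everything it knows.

*Lemma 1:* The unfolded network has at most $2^{2T+1}$ records. It can be coupled with the actual network so that the field is the same and the observer's data agree, except with probability $2^{1-3T}$.

*Proof:* A record of round $t$ contains at most $2^{t-1}$ records, including itself. This gives at most $(H+1)2^T\le2^{2T+1}$ in total.

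Reveal the actual network backward from the observer and the hubs. As long as each uniformly drawn agent is new, its receptions have not yet been revealed, and the two constructions agree. A repeated identifier has probability at most $(2^{2T+1})^2/(2n)\le2^{1-3T}$. ■

We work in the unfolded network until the end of the proof of Theorem 1. Let $\mathcal E_t$ be generated by $z$, $R$, and the popularity vectors and hub messages of rounds before $t$. Given $\mathcal E_t$, the messages of round $t$ are independent with a common law $\lambda_t$.

Put $q=\log(3H)$, so that $2\le q\le T$. A *score of round $t$* is an $\mathcal E_t$-measurable function $\phi$ of a message such that

$$\int\phi\,d\lambda_t=0,\qquad \|\phi\|_q^q:=\mathbb E\int|\phi|^q\,d\lambda_t<\infty .$$

Let $S_t(\phi)$ be the sum of $\phi(M(\omega))$ over all records of round $t$.

Let $\mathcal O$ be generated by $z$ and the observer's data. We write $A\equiv A'$ if $\mathbb E[A-A'\mid\mathcal O]=0$, and we set $[A]=\|\mathbb E[A\mid\mathcal O]\|_2$. This is a seminorm, and $[A]\le\|A\|_2$.

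*Lemma 2:* Let $Y(\omega)$ be an integrable function of $\mathcal E_t$ and a record $\omega$ of round $t$. Then

$$\sum_\omega Y(\omega)\equiv\sum_\omega\mathbb E[Y(\omega)\mid M(\omega),\mathcal E_t],$$

where both sums run over all records of round $t$, or both over its roots.

*Proof:* Fix a possible position of $\omega$ in the network. Whether it is occupied is decided by variables outside $\omega$. Given the popularity vectors of earlier rounds, $\omega$ is independent of those outside variables.

The observer's data are a function of the outside variables and $M(\omega)$. Conditioning on these replaces $Y(\omega)$ by $\mathbb E[Y(\omega)\mid M(\omega),\mathcal E_t]$. Now sum over positions. ■

Fix $s\le T$ and a score $\phi$ of round $s$. Write $p=p_s$, and let $\phi_i$ be the value of $\phi$ at the message of hub $i$. Put

$$\bar\phi=\sum_i p_i\phi_i,\qquad\beta=\frac{1-\eta}{\eta}.$$

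Assign to each reception of round $s$ the value

$$u=\begin{cases}\phi(M)&\text{if it is fresh and delivers }M,\\ -\beta(\phi_i-\bar\phi)&\text{if it comes from hub }i.\end{cases}$$

*Lemma 3:* We have $S_s(\phi)\equiv A+\sum u$, where the sum runs over all receptions of round $s$ and $\|A\|_2\le\eta^{-1}\sqrt H\,\|\phi\|_q$.

*Proof:* Let $N_i$ be the number of receptions from hub $i$ in round $s$, and let $N=\sum_iN_i$. Given all the other variables that define the network, $p$ is Dirichlet with parameters $1+N_i$. Its conditional mean therefore has entries $(1+N_i)/(H+N)$.

These other variables determine the $\phi_i$ and $\mathcal O$. Hence $\sum_i\phi_i(1+N_i-(H+N)p_i)\equiv0$, that is,

$$\sum_iN_i(\phi_i-\bar\phi)\equiv\sum_i\phi_i(Hp_i-1).$$

Every record of round $s$ is either a hub or the content of one fresh reception. The identity thus holds with

$$A=\sum_i\phi_i\big(1+\beta(Hp_i-1)\big).$$

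Given $\mathcal E_s$, the $\phi_i$ are independent, centered, and independent of $p$. Since $Hp_i$ has mean one and variance at most one,

$$\|A\|_2^2\le H(1+\beta^2)\|\phi\|_q^2\le H\eta^{-2}\|\phi\|_q^2 .\qquad ■$$

### D. Cancellation over a Block of Rounds

Let $\tau$ be the largest integer for which $D=2^{\tau-1}$ satisfies

$$D^2\le\tfrac12\sqrt H.\tag{4}$$

Then $\max(1,\frac18\log_2H)\le\tau\le T$.

For a record $\omega$ of round $t>s$, define $\mathcal J(\omega)$ recursively. It contains the round-$s$ reception of $\omega$. It also contains $\mathcal J(\omega')$ for each directly nested $\omega'$ whose round is strictly between $s$ and $s+\tau$. Let $U(\omega)$ be the sum of $u$ over $\mathcal J(\omega)$.

This sum has up to $D$ terms. The next lemma is the main step: it bounds the part of the sum that a message retains, without losing any power of $D$.

*Lemma 4:* The function $\phi'=\mathbb E[U(\omega)\mid M(\omega),\mathcal E_t]$ is a score of round $t$, and

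$$\|\phi'\|_q\le\Lambda\|\phi\|_q,\qquad\Lambda=CT\sqrt b/\eta .$$

*Proof:* The set $\mathcal J=\mathcal J(\omega)$ is determined by receptions of rounds after $s$. Given $\mathcal E_t$, each $u$ has mean zero. Hence $\phi'$ is centered.

*Step 1: Dependence on round $s$.* Run the recursion defining $\mathcal J$, but also follow hub receptions of rounds strictly between $s$ and $s+\tau$ into the corresponding hub records. This reaches at most

$$1+\sum_{k=1}^{\tau-1}2^{k-1}=D$$

receptions of round $s$. Let $B$ be the set of hub indices drawn by those that lie outside $\mathcal J$. Then $|\mathcal J|+|B|\le D$.

Let $M^*$ be the list of messages that $\omega$ hears in rounds $s,\dots,\min(t,s+\tau)-1$. It takes at most $2^{\tau b}$ values. We use two facts.

(i) The receptions in $\mathcal J$ do not affect $\mathcal E_t$, and they affect $M(\omega)$ only through $M^*$.

(ii) Apart from the messages delivered by $\mathcal J$, the only round-$s$ hub messages that affect $M^*$ are those indexed by $B$.

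*Step 2: Pairing each hub with a ghost.* We generate round $s$ in an equivalent way. Given $\mathcal E_s$, draw independent samples $Z_i^+,Z_i^-$ from $\lambda_s$ for $i\le H$, together with $D$ spare samples. Draw independent uniform signs $\varepsilon_i$, and give hub $i$ the message $Z_i^{\varepsilon_i}$.

Each reception in $\mathcal J$ is *paired* with probability $2\eta$. If it is not paired, it is fresh and delivers its own spare sample. A paired reception makes a *pick* $(i,e)$, where $i\sim p$ and $e$ is a uniform sign. It is *bad* if $i\in B$ or another reception in $\mathcal J$ picks the same index, and *good* otherwise.

- If $e=\varepsilon_i$, it is a reception from hub $i$.
- If $e\ne\varepsilon_i$, it is fresh. It delivers $Z_i^e$ if it is good, and its own spare sample if it is bad.

No sample is delivered by two fresh receptions, so this construction has the correct law. Moreover, each fresh reception is paired with probability $1/\beta$, independently of the other receptions and of all delivered messages.

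Let $U'$ be the sum of $\beta\phi$ over paired fresh receptions, minus the sum of $\beta\phi$ over hub receptions in $\mathcal J$. Averaging over which fresh receptions are paired gives

$$|\phi'|\le\big|\mathbb E[U'\mid M(\omega),\mathcal E_t]\big|+\beta D|\bar\phi|.\tag{5}$$

Let $\Phi$ be the maximum of $|\phi|$ over the $2H+D$ samples. Then $\|\Phi\|_q\le(3H)^{1/q}\|\phi\|_q\le3\|\phi\|_q$.

*Step 3: Small terms.* Let $\Omega=\{\max_ip_i\le H^{-1/2}\}\in\mathcal E_t$. It is independent of $\Phi$, and

$$\mathbb P(\Omega^c)\le H(1-H^{-1/2})^{H-1}\le H\exp(-\sqrt H/2).$$

We have $|U|\le2\beta D\Phi$, and $D\,\mathbb P(\Omega^c)^{1/q}$ is bounded uniformly in $H$. Thus $\Omega^c$ contributes at most $C\beta\|\Phi\|_q$ to $\|\phi'\|_q$. From now on, condition on a value of $p$ in $\Omega$.

We use Khintchine's inequality in the form $\|\sum_i\varepsilon_ic_i\|_q\le\sqrt q\,(\sum_ic_i^2)^{1/2}$. The values $\phi(Z_i^{-\varepsilon_i})$ are conditionally centered, so Jensen's inequality gives

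$$\|\bar\phi\|_q\le\Big\|\sum_i\varepsilon_ip_i\big(\phi(Z_i^+)-\phi(Z_i^-)\big)\Big\|_q\le2\sqrt q\,H^{-1/4}\|\Phi\|_q .$$

By (4), the last term of (5) has norm at most $2\beta\sqrt q\,\|\Phi\|_q$.

Next, reveal the picks one at a time. Each hits $B$ or an earlier index with conditional probability at most $DH^{-1/2}$. The number of bad receptions is at most twice the number of hits. It is therefore dominated by twice a binomial variable of mean at most $1/2$, and its $L^q$ norm is at most $Cq$. It is also independent of $\Phi$. The bad receptions thus contribute at most $C\beta q\|\Phi\|_q$.

*Step 4: Good receptions.* Call $\varepsilon_i$ *free* if $i$ is not in $B$ and is not picked by a bad reception. Let $\mathcal G$ reveal which receptions are good, and all the underlying random draws except the good picks and the free signs.

A good pick $(i,e)$ delivers $Z_i^e$ whatever the value of $\varepsilon_i$. By (ii), $M^*$ is therefore a function of $\mathcal G$ and the good picks. Hence the free signs are still independent and uniform given $(\mathcal G,M^*)$.

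Let $a(i,e)$ be the probability, given $(\mathcal G,M^*)$, that some good reception picks $(i,e)$. Then $0\le a\le1$ and $\sum a\le D$. The good part of $U'$, conditioned on $\mathcal G$, $M^*$, and all the signs, has mean

$$Y=-\beta\sum_{i\ \mathrm{free}}\varepsilon_i\big(a(i,+)\phi(Z_i^+)-a(i,-)\phi(Z_i^-)\big).$$

By (i), this conditioning determines $M(\omega)$ and $\mathcal E_t$. It therefore suffices to bound $\|Y\|_q$.

Let $P$ be the law of independent, unconditioned picks, one for each good reception. Given $\mathcal G$, the good picks have law $P$ conditioned on having distinct indices that avoid $B$ and the bad indices. By (4), this event has $P$-probability at least $1/2$.

Their law $P'$ given $(\mathcal G,M^*=m)$ consequently satisfies $\log(dP'/dP)\le h$, where

$$h=\log\frac{2}{\mathbb P(M^*=m\mid\mathcal G)} .$$

Apply the entropy inequality $\mathbb E_{P'}f\le\mathrm{KL}(P'\|P)+\log\mathbb E_P\exp f$, with $f$ equal to the sum of $a$ over the picks. The left side is $\sum a^2$. A single pick has expected $a$-value at most $DH^{-1/2}$ under $P$, and $\exp x\le1+2x$ on $[0,1]$. We obtain

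$$\sum a^2\le h+2D^2H^{-1/2}\le h+1.\tag{6}$$

Since $M^*$ takes at most $2^{\tau b}$ values, $\mathbb P(h>\tau b+1+x\mid\mathcal G)\le\exp(-x)$. The conditional $L^q$ norm of $\sqrt{h+1}$ is thus at most $C\sqrt{\tau b+q}$. The variable $\Phi$ is $\mathcal G$-measurable, so Khintchine's inequality and (6) give

$$\|Y\|_q\le\beta\sqrt{2q}\,\big\|\Phi\sqrt{h+1}\big\|_q\le C\beta\sqrt{q(\tau b+q)}\,\|\Phi\|_q .$$

Adding the contributions and using $q,\tau\le T$ proves the lemma. ■

*Proof of Theorem 1:* Let $A_s$ be the supremum of $[S_s(\phi)]$ over scores of round $s$ with $\|\phi\|_q\le1$. Clearly $A_{T+1}\le1$.

Assign each reception of round $s$ to the innermost record containing it that is a root or has round at least $s+\tau$. This gives

$$\sum u=\sum_{t\ge s+\tau}\ \sum_{\omega\text{ of round }t}U(\omega)\ +\sum_{s<t<s+\tau}\ \sum_{\text{roots }\omega\text{ of round }t}U(\omega).$$

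By Lemmas 2 and 4, each $U(\omega)$ may be replaced by a score of norm at most $\Lambda\|\phi\|_q$. The scores of the roots of one round are orthogonal. Together with Lemma 3, this yields

$$A_s\le\eta^{-1}\sqrt H+\tau\Lambda\sqrt H+\Lambda\sum_{t=s+\tau}^{T+1}A_t .$$

We may assume $\Lambda\ge1/\eta$. With $\Gamma=3T\Lambda$, backward induction gives

$$A_s\le\sqrt H\,\Gamma^{1+(T+1-s)/\tau}.\tag{7}$$

Now put $\theta=z(X_*)$ and $g=\mathcal K(X_*,\cdot)/\sigma_f^2$. Then $|g|\le1$, and $z_\perp=z-\theta g$ is independent of $\theta$. Define

$$V=-\frac{\theta}{\sigma_f^2}+\frac1{\sigma_w}\sum_jg(X_j)w_j,$$

where $j$ runs over all measurements in all records.

Condition on $z_\perp$, the network, the identifiers, the seeds, and all measured values. Each location is determined by earlier values, so $\theta$ is conditionally Gaussian, with some mean $\mu$ and variance $v$. Differentiating its log density gives $V=-(\theta-\mu)/v$.

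We may assume that $\hat z(X_*)$ is square integrable. It is fixed by the conditioning, so $\mathbb E[(\hat z(X_*)-\theta)V]=1$. The error is $\mathcal O$-measurable, and the Cauchy–Schwarz inequality gives

$$\mathrm{MSE}(X_*)\ge[V]^{-2}.\tag{8}$$

The terms of $V$ from the measurements of a single agent have conditional mean zero given the corresponding $\mathcal E_t$. Their sum has $L^q$ norm at most $T\sqrt q/\sigma_w$. Lemma 2 and (7) therefore give

$$[V]\le\sigma_f^{-1}+\sigma_w^{-1}(T+1)T\sqrt{qH}\;\Gamma^{1+T/\tau}.$$

Since $1+T/\tau\le9T/\log_2H$, inequality (8) proves (3) in the unfolded network.

It remains to return to the actual network. Clip the estimate to $[-\sigma_fT,\sigma_fT]$. By Lemma 1 and the Gaussian tail bound, its error in the unfolded network is at most its unclipped error in the actual network plus $C\sigma_f^2T^22^{-3T}$.

The unfolded error is also at least

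$$\mathbb Ev\ge\big(\sigma_f^{-2}+T2^{2T+1}\sigma_w^{-2}\big)^{-1}.$$

For $T\ge T_0$, the additive term is less than half of this quantity. The actual error is therefore at least half the unfolded error, and the factor $1/2$ is absorbed into $C$. ■

If the field is redrawn independently every $T$ rounds, Theorem 1 applies to every period. Indeed, the entire earlier history can be included in $R$.

## III. Fusion by Averaging and by Rare Tokens

In the proof above, the amount of information can grow only by a limited factor in each block of about $\log H$ rounds. We now show that a protocol can double it in each such block. In this section, $c>0$ is absolute and $C$ may depend on $d$.

*Theorem 2:* Assume (2), let $\mathcal K$ be the kernel (1), and let $b\ge T^{d+3}$.

(a) Consensus averaging achieves $\sup_{X_*}\mathrm{MSE}(X_*)\le T^C/H$.

(b) There is a protocol that achieves

$$\sup_{X_*}\mathrm{MSE}(X_*)\le T^C\exp\left(-\frac{cT}{\log(HT)}\right).$$

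Both protocols exchange averages of the following vectors.

**Local summaries:** Expand the factor $\exp(X\cdot X'/\sigma_l^2)$ of (1) in its power series. This represents $z$ as $z_1+z_2$, where $z_1$ is $\exp(-\|X\|^2/2\sigma_l^2)$ times a polynomial of degree at most $T$. The remainder satisfies $\mathbb Ez_2(X)^2\le2^{-T}$ on $\mathcal D$ for $T\ge T_0$.

The functions of the form of $z_1$ span a space of dimension $r\le(T+1)^d$ on $\mathcal D$. Choose sites $X_1,\dots,X_r$ that maximize the absolute determinant of a basis evaluated at the sites. By Cramer's rule, the Lagrange functions satisfy $|\ell_j|\le1$. Hence

$$\Big\|z(X_*)-\sum_j\ell_j(X_*)z(X_j)\Big\|_2\le(r+1)2^{-T/2}.\tag{9}$$

In round one, each agent measures at a uniformly random site $X_j$. It clips the value to $\pm T(\sigma_f+\sigma_w)$ and rounds it to a multiple of $2^{-T}$. Its summary is the vector in $\mathbb R^r$ whose $j$th entry is $r$ times this value and whose other entries are zero.

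Given $z$, the summaries are independent and identically distributed, with entries bounded by $T^C$. Their conditional mean differs from $\zeta=(z(X_j))_{j\le r}$ by at most $T^C2^{-T}$ in $L^2$. Let $\hat\zeta$ be an average of summaries whose weights $\alpha$ are independent of the field, the chosen sites, and the noise. Then

$$\mathbb E\|\hat\zeta-\zeta\|^2\le T^C\big(\mathbb E\|\alpha\|^2+2^{-T}\big).\tag{10}$$

The observer outputs $\hat z=\sum_j\hat\zeta_j\ell_j$. After at most $T$ successive pairwise averages, a vector needs $O(rT)$ bits. All outputs are bounded by $T^C$, so by Lemma 1 it suffices to analyze the unfolded network.

**Consensus averaging:** In each round, an agent broadcasts its vector and then averages it with the vector it hears.

*Proof of Theorem 2(a):* Walk backward in time from the observer, staying in the current record or following its reception with equal probability. The weights $\alpha$ form the distribution of the endpoint. Thus $\mathbb E\|\alpha\|^2$ is the probability that two independent walks end together.

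Walks that are together remain so in the next step with probability $1/2$. Walks that are apart meet with probability

$$\frac{\eta^2}4\,\mathbb E\sum_ip_{t,i}^2=\frac{\eta^2}{2(H+1)} .$$

It follows that

$$\frac{\eta^2}{2(H+1)}\le\mathbb E\|\alpha\|^2\le2^{-T}+\frac{\eta^2}{H+1}.\tag{11}$$

Now apply (9) and (10). ■

### A. Rare-Token Doubling

A *token* is an average of summaries. If few agents hold a token, then probably no hub holds one, and two tokens that meet have no measurement in common. Merging them doubles the sample size but roughly squares the density of tokens. We restore that density by letting the merged tokens spread. Several copies of the process, called *colors*, protect against an occasional contact with a hub.

Set $Q=2T+1$, $m=2-\eta$, and $\delta=1/(3QHT)$. Define

$$L=1+\lceil\log_m(32Q/\delta)\rceil,\qquad\gamma=\delta m^{1-L},\qquad J=\lfloor T/(2L)\rfloor .$$

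Both $L$ and $\log(1/\gamma)$ are $O(\log(HT))$. We may assume $\log(HT)\le c_0T$ for a small absolute constant $c_0$, since otherwise the zero estimate satisfies (b). In particular, $L\le T/2$.

Let $F(x)=x+(1-\eta)x(1-x)$, and let $F^k$ be its $k$th iterate. We have $mx(1-x)\le F(x)\le mx$ and $\delta\le1/T$. Hence $x_*=F^{L-1}(\gamma)$ is at least $\delta(1-1/T)^T\ge\delta/4$, and

$$\rho:=\frac{\gamma}{(1-\eta)x_*^2}\le\frac1Q .$$

**Algorithm 1** Rare-Token Doubling

An agent holds at most one token of each color and broadcasts all its tokens in every round.

1. Before the first broadcast, select each color with probability $\gamma$, exclusively, and otherwise select none. Make the local summary a token of the selected color, if any.
2. Repeat $J$ times:
   - (Spread) For $L-1$ rounds, adopt any received token whose color is not already held.
   - (Merge) In the next round, select each color with probability $\rho$, exclusively, and otherwise select none. If a token of the selected color is both held and received, keep their average. Delete all other tokens.
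3. Spread for all remaining rounds.
4. The observer takes $\hat\zeta$ to be the coordinatewise median of its $Q$ tokens, counting a missing token as zero.

*Proof of Theorem 2(b):* A message has $O(QrT)\le T^{d+3}$ bits. We compare the algorithm with an *ideal process* that uses the same random choices but ignores all hub receptions.

Fix a color in the ideal process. A spreading round changes the probability of holding a token from $x$ to $F(x)$. A merging round changes $x_*$ to $(1-\eta)x_*^2\rho=\gamma$. Each block therefore starts with probability $\gamma$ per color, and with at most one token per agent.

Two merged tokens come from disjoint sets of records. Every ideal token after $J$ blocks is thus the equally weighted average of $2^J$ distinct summaries.

Call a color *contaminated* if some hub broadcasts a token of that color in the ideal process during the first $JL$ rounds. Let $Y$ be the number of tokens broadcast by one hub, $k\le L-1$ rounds into a block.

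Let $Z_k$ count the agents whose state at the start of the block reaches this hub through fresh receptions, including the hub itself. Then $Z_k$ is a branching process with one child with probability $\eta$ and two children otherwise. Each of these agents independently starts the block with a token with probability $Q\gamma$. Hence

$$\mathbb E2^Y\le\mathbb E(1+Q\gamma)^{Z_k}=1+G^k(Q\gamma),\qquad G(x)=mx+(1-\eta)x^2 .$$

Since $G(x)\le mx(1+x)$, induction on $k$ gives

$$G^k(Q\gamma)\le Q\gamma m^k(1+1/T)^k\le3Q\delta=\frac1{HT}.$$

Different hubs hold tokens independently in the ideal process, and there are at most $HT$ hubs. By Markov's inequality, more than $T$ colors are contaminated with probability at most $3\cdot2^{-T}$.

For an uncontaminated color, the algorithm agrees with the ideal process through round $JL$. Afterwards it only copies ideal tokens, and it reaches every agent that the ideal process reaches.

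We have $F(x)\ge5x/4$ for $x\le1/2$, and $1-F(x)\le\frac34(1-x)$ for $x\ge1/2$. At least $T/2$ rounds remain. If $c_0$ is small enough, the ideal process therefore fails to deliver some color to the observer with probability at most $Q(3/4)^{T/4}$.

Outside these two failure events, a majority of the colors are uncontaminated and present. Each coordinate of the median lies between two of their values. Its squared error is at most the sum of their squared errors.

The movement of tokens is independent of the data, so (10) applies to each such color with $\|\alpha\|^2=2^{-J}$. Including the failure events and using (9), we get

$$\sup_{X_*}\mathrm{MSE}(X_*)\le T^C\big(2^{-J}+(3/4)^{T/4}\big).$$

Since $J\ge cT/\log(HT)$, this completes the proof. ■

## IV. Comparison of the Methods

Let $\mathrm{OPT}(T,H)$ be the infimum of $\sup_{X_*}\mathrm{MSE}(X_*)$ over all protocols.

*Corollary 2:* Fix the kernel (1), the domain, the noise level, $\eta\in(0,1/2]$, and $A\ge d+3$. Assume (2) and $T^{d+3}\le b\le T^A$, and let $T\to\infty$.

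(a) If $\log H/\sqrt{T\log T}\to\infty$, then $\mathrm{OPT}=H^{-1+o(1)}$, and consensus averaging attains this rate.

(b) If $\log H/\sqrt T\to0$, then $\mathrm{OPT}$ is eventually smaller than every fixed power of $1/H$.

(c) If $\log H=T^{a+o(1)}$ with $0<a<1$, then $\mathrm{OPT}=\exp(-T^{\max(a,1-a)+o(1)})$.

(d) There are constants $c_1,C_1>0$ such that

$$\exp\big(-C_1\sqrt{T\log T}\big)\le\max_{4\le H\le2^T}\mathrm{OPT}(T,H)\le\exp\big(-c_1\sqrt T\big).$$

*Proof:* Theorems 1 and 2 give

$$\max\left(\log H,\frac{cT}{\log(HT)}\right)-O(\log T)\ \le\ \log\frac1{\mathrm{OPT}}\ \le\ \log H+O\!\left(\frac{T\log T}{\log H}\right).$$

Parts (a)–(c) follow by substitution. For (d), the left side is at least a constant times $\sqrt T$ for every $H$. The right side is $O(\sqrt{T\log T})$ when $H=\lceil\exp\sqrt{T\log T}\,\rceil$. ■

We can now compare the three ways of sharing data in this setting.

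- **Raw measurements.** If they are selected by location alone, as by the informative vector machine in [2], the observer obtains at most $T(b+1)$ of them. Its predictive variance is at least $(\sigma_f^{-2}+T(b+1)\sigma_w^{-2})^{-1}$, so it decays only polynomially.
- **Consensus averaging.** Without hubs, (11) with $\eta=0$ gives exponential decay. With hubs, the effective number of averaged measurements stops growing at order $H/\eta^2$.
- **Rare tokens.** The sample size keeps doubling every $O(\log(HT))$ rounds.

The better of the last two methods has the optimal rate in the sense of Corollary 2(c).

## V. Conclusions

In this paper, we have bounded the accuracy of every fusion protocol in a large random gossip network with hidden hubs. For the radial basis kernel and sufficiently long messages of polynomial length, the optimal method changes at $\log H=T^{1/2+o(1)}$. Above this threshold, consensus averaging has the optimal error exponent. Below it, merging rare summaries does much better. At the threshold, the optimal error is $\exp(-T^{1/2+o(1)})$.

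Three questions remain open. The first is to close the factor $\sqrt{\log T}$ between the exponents in Corollary 2(d). The second is to treat horizons much longer than $\log n$, where the unfolded network is no longer accurate. The third is to determine what changes when senders learn something about their audience.
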